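# A short proof of concentration for the robust two-scale covariance estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the concentration theorem of Wang and Bai (2022) for a two-scale covariance estimator based on the Huber loss. The latent prices have zero drift and bounded spot variance. The noises have bounded fourth moments and are independent over time, across assets and of the prices. After conditioning on the prices, the data split into two families of independent variables, and one Chernoff bound controls the estimator. We obtain the two single-scale inequalities, once their centre is defined, with smaller failure probabilities. We obtain the combined inequality when the slow lag satisfies $K^2\log\delta^{-1}\ge cn$, which includes the usual choice $K\asymp n^{2/3}$. It can fail for smaller $K$, because the estimator lacks a normalising factor. With that factor restored, suitable thresholds and a sampling mesh of order $1/n$, we prove sub-Gaussian concentration at rate $n^{-1/6}$ for $K\asymp n^{2/3}$ and $1\le\log\delta^{-1}=o(n^{1/3})$.

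**KEYWORDS** Huber loss; heavy tails; two time scales; asynchronous data; concentration inequality

## 1. Introduction

High-frequency prices carry much information about volatility, but they are observed with microstructure noise and at different times for different assets. Zhang, Mykland, and Aït-Sahalia (2005) removed the noise bias by combining two time scales, and Zhang (2011) extended the method to asynchronous covariance estimation. For Gaussian noise, Fan, Li, and Yu (2012) proved that these estimators have sub-Gaussian concentration at rate $n^{-1/6}$.

Heavy-tailed noise calls for a robust average. Building on Huber (1964) and Catoni (2012), Fan and Kim (2018) applied the Huber loss to pre-averaged returns, and Shin, Kim, and Fan (2021) used truncation under weaker moment conditions. Deviation bounds for the Huber estimator are given by Mathieu (2021) for contaminated samples and by Xu, Guerrier, Li, and Ke (2026) for time series. Wang and Bai (2022), hereafter WB, applied the Huber loss to each of two time scales. Their main result is their Theorem 4.1.

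WB's proof follows Fan and Kim (2018). It divides the lag-$K$ returns into $K$ subsamples, conditions successively along each, and encloses the estimating function between two random quadratics. It then solves for the roots, handles their randomness by a union bound over a grid, and adds a martingale inequality for the conditional means.

In this paper we condition once, on the whole latent path. The only randomness left is the noise, and a lagged return involves the noise at just two times. Two subsamples therefore suffice at every lag, and the estimating function need only be examined at two fixed points. The quadratics, the grid and the martingale inequality all drop out of the proof of WB's inequalities. The tools are classical: the exponential bound for the influence function is Catoni's (2012), and the splitting into independent families is due to Hoeffding (1963); see also Janson (2004).

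WB's statement needs some repair. Its centres are undefined, and its last inequality is false for small $K$ and gives no rate for $K\asymp n^{2/3}$. We therefore prove two theorems. Theorem 4.1 gives the printed inequalities, with a lower bound on $K$ in the last one that cannot be dropped. Theorem 5.1 gives the rate $n^{-1/6}$ that WB announce, for the renormalised estimator, under a mesh condition and with suitable thresholds. We do not treat their multi-scale estimators or jumps.

Section 2 describes the model and Section 3 reviews the estimator. Sections 4 and 5 state the two theorems. The proofs are in the appendices.

## 2. Model setup

The latent log prices on $[0,T]$ satisfy
$$d\tilde X(t)=\sigma^x(t)\,dW^x_t,\qquad d\tilde Y(t)=\sigma^y(t)\,dW^y_t,$$
where the Brownian motions may be correlated. As in WB, the drift is zero. Let $\{\mathcal F_t\}$ be the filtration generated by the two prices and $\gamma(t)$ their spot covariance. The target is
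$$I=\langle\tilde X,\tilde Y\rangle_T=\int_0^T\gamma(t)\,dt.$$

After synchronisation, asset $i\in\{1,2\}$ has deterministic observation times $0\le\tau_{i,0}<\dots<\tau_{i,n}\le T$. Times that are independent of the prices and the noise are covered by conditioning on them. We observe
$$X_k=\tilde X(\tau_{1,k})+\epsilon^x_k,\qquad Y_k=\tilde Y(\tau_{2,k})+\epsilon^y_k,\qquad k=0,\dots,n.$$

**Assumption 2.1:** *For positive constants $\nu_\gamma$ and $\nu_\epsilon$:*

A1. *Both spot variances are at most $\nu_\gamma$.*

A2. *The pairs $(\epsilon^x_k,\epsilon^y_k)$ are independent of one another and of $\mathcal F_T$. Their components have mean zero and fourth moments at most $\nu_\epsilon^2$, and $\mathbb E\,\epsilon^x_k\epsilon^y_k=\eta$ for all $k$.*

WB's two-asset model has independent noises, so $\eta=0$. Allowing $\eta\ne0$ also covers the one-asset case $X=Y$.

Throughout, $0<\delta\le e^{-1}$ and $L=\log\delta^{-1}$. For larger $\delta$, WB's probability bounds exceed one when $n$ is large. The letters $C$ and $c$ denote positive constants that depend only on the constants in the hypotheses.

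## 3. Review of the robust two-scale estimator

For a lag $m$, put $N_m=n-m+1$, $\bar n_m=N_m/m$ and
$$Q_k=(X_{k+m}-X_k)(Y_{k+m}-Y_k),\qquad k=0,\dots,n-m.$$
Let $\psi(x)=\max\{-1,\min(x,1)\}$. A *Huber location* of numbers $x_k$ with threshold $\alpha$ is a minimiser of their Huber loss, that is, any solution $\hat\theta$ of
$$\sum_k\psi\{(x_k-\hat\theta)/\alpha\}=0.$$

Let $\hat\Gamma_m$ be a Huber location of the $Q_k/m$ with threshold
$$\alpha_m=\sqrt{\frac{N_mV_m}{mL}},\tag{1}$$
where $V_m>0$ is deterministic. WB take
$$V_m=\frac1{m^2}\sum_{k}\operatorname{Cov}(X_{k+m}-X_k,\;Y_{k+m}-Y_k),\tag{2}$$
which must be positive for (1) to make sense. For lags $J\le K$, their estimator is
$$\hat I=C_n\Big(\hat\Gamma_K-\frac{\bar n_K}{\bar n_J}\hat\Gamma_J\Big),\qquad C_n=1+O(n^{-1/6}).$$
We take $C_n$ to be deterministic, as is the choice they recommend.

WB do not define the centre $\Gamma_m$. Their proof identifies it, up to small errors, with the average conditional mean of the $Q_k/m$. Accordingly, we set
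$$\Gamma_m=\frac{I}{N_m}+\frac{2\eta}{m},\qquad R_m=\sqrt{\frac{(\nu_\gamma+2\nu_\epsilon/m)^4\,mL}{N_mV_m}}=\frac{(\nu_\gamma+2\nu_\epsilon/m)^2}{\alpha_m}.$$
For $J=O(1)$, $K=O(n^{2/3})$, $KL/n\to0$ and large $n$, inequalities (21)–(23) of WB assert that
$$\mathbb P\{|\hat\Gamma_m-\Gamma_m|\ge CR_m+2m\nu_\gamma/n\}\le3\sqrt{\bar n_m}\,\delta,\qquad m\in\{J,K\},\tag{3}$$
$$\mathbb P\{|\hat I-I|\ge CR_K+2K\nu_\gamma/n\}\le6\sqrt{\bar n_K}\,\delta.\tag{4}$$

## 4. Concentration of the robust estimator

The following theorem gives (3) and (4) without the additive terms and without the factors $\sqrt{\bar n_m}$.

**Theorem 4.1:** *Suppose that Assumption 2.1 holds, $J=O(1)$, $J\le K$ and $KL/n\to0$. Use the thresholds (1). Then the following hold for large $n$.*

(a) *If $m\in\{J,K\}$ and $V_m=O(m)$, then*
$$\mathbb P\{|\hat\Gamma_m-\Gamma_m|\ge CR_m\}\le3\delta.$$

(b) *If $V_K=O(KL/n)$ and $V_J=O(K^2n/L)$, then*
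$$\mathbb P\{|\hat I-I|\ge CR_K\}\le6\delta.$$

*In WB's setting, where $\eta=0$ and $V_m$ is given by (2), the condition in (a) always holds. The conditions in (b) then hold whenever $K^2L\ge cn$, and in particular when $K\asymp n^{2/3}$.*

**Remark 4.1:** In WB's setting, the theorem is narrower than the printed statement only through the condition $K^2L\ge cn$. Without it, (4) is false.

Let $T=1$, let $\tilde X=\tilde Y$ be a Brownian motion observed at times $k/n$, and let the noises be independent standard normal variables. Take $J=1$, $\delta=1/n$ and any $K$ with $K^2L=o(n)$. Then (2) gives $V_m=N_m/(mn)$, so $\alpha_m\sim\sqrt{n/L}/m\to\infty$. The radius and the right side of (4) both tend to zero. But the bound (A2) in Appendix 2 shows that $\hat I\to0$ in probability, while $I=1$.

**Remark 4.2:** Suppose $\eta\ne0$ and $K\asymp n^{2/3}$. Then (2) gives $V_m=O(n/m^2)$. So does the choice $m^{-2}\sum_k\operatorname{Var}Q_k$ in WB's one-asset Theorem 3.1. Hence (a) applies at lag $K$, and (b) applies.

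At lag $J$, however, (3) can fail. In the example above, let the two noises coincide. Either choice gives $V_1\asymp n$, so $\alpha_1\asymp n/\sqrt{\log n}$ and the radius in (3) is $O(\sqrt{\log n}/n)$. Since $\max_kQ_k=O_p(\log n)$, the estimator $\hat\Gamma_1$ equals the sample mean with probability tending to one. Therefore
$$\sqrt n\,(\hat\Gamma_1-\Gamma_1)=n^{-1/2}\sum_k\{(\epsilon^x_{k+1}-\epsilon^x_k)^2-2\}+o_p(1).$$
This has a nondegenerate normal limit, which contradicts (3).

## 5. Improvement to the rate $n^{-1/6}$

Under the conditions of Theorem 4.1(b), $R_K$ is bounded away from zero, so (4) does not imply consistency. The underlying problem is that $\hat\Gamma_m$ is a robust *average* of the $Q_k/m$, whereas the realised covariance is their *sum*. Multiplying each $\hat\Gamma_m$ by $N_m$ gives
$$\hat I^{*}=C_n\Big(N_K\hat\Gamma_K-\frac{\bar n_K}{\bar n_J}N_J\hat\Gamma_J\Big).$$

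A rate also requires control of the gaps between observations. WB use such control tacitly in their edge term $2K\nu_\gamma/n$. We use the previous-tick scheme with the mesh bound of Shin et al. (2021, Assumption 1(b)).

A3. *There is a grid $0=\pi_0<\dots<\pi_n=T$ with $\pi_k-\pi_{k-1}\le\kappa/n$ for a constant $\kappa$. For $i=1,2$, we have $\tau_{i,0}=0$ and $\pi_{k-1}<\tau_{i,k}\le\pi_k$ for $k\ge1$.*

**Theorem 5.1:** *Suppose that A1–A3 hold, $J=O(1)$, $J\le K=O(n^{2/3})$ and $KL/n\to0$. Use the thresholds (1) with $V_m\asymp1/m$. Then, for large $n$,*
$$\mathbb P\{N_m|\hat\Gamma_m-\Gamma_m|\ge C\sqrt{nL}/m\}\le5\delta,\qquad m\in\{J,K\},\tag{5}$$
$$\mathbb P\{|\hat I^{*}-I|\ge C\sqrt{nL}/K\}\le10\delta.\tag{6}$$
*In particular, if $K\asymp n^{2/3}$, the radius in (6) is $Cn^{-1/6}\sqrt{\log\delta^{-1}}$.*

**Remark 5.1:** For $K\asymp n^{2/3}$, this is the rate that Fan et al. (2012) obtained under Gaussian noise. The choice $V_m=1/m$ is always admissible and involves no unknown parameter.

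WB's choice (2) is admissible when $\eta=0$, $\mathbb EI>0$ and sampling is synchronous. Indeed, (A4) below then gives $mV_m=\mathbb EI+O(m/n)$.

## Appendices

Appendix 1 proves two lemmas, and Appendix 2 deduces Theorem 4.1 from them. Appendix 3 is needed only for Section 5.

### Appendix 1. Two lemmas

We use Hoeffding's splitting argument in the following form. Suppose that variables $\xi_k$ are divided into $q$ classes, and that $\mathbb E\exp(\sum_{k\in A}\xi_k)\le1$ for each class $A$. Convexity gives $\mathbb E\exp(q^{-1}\sum_k\xi_k)\le1$, so Markov's inequality yields
$$\mathbb P\Big\{\sum_k\xi_k\ge qL\Big\}\le\delta.\tag{A1}$$

**Lemma A.1:** *Let $N\ge24L$ random variables $Z_k$ be divided into two families, each consisting of independent variables. Put $\theta=N^{-1}\sum\mathbb EZ_k$, and suppose that $N^{-1}\sum\mathbb E(Z_k-\theta)^2\le v$, where $v>0$. Let $p_k$ be constants with $\sum|p_k|\le L\sqrt v$. If $\hat\theta$ is a Huber location of the $Z_k+p_k$ with threshold $\alpha>0$, and $\beta=\max(\alpha,3\sqrt v)$, then*
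$$\mathbb P\{|\hat\theta-\theta|\ge14v/\beta+6\alpha L/N\}\le2\delta.$$

**Proof:** Put $r=2v/\beta+6\beta L/N$ and $y_k=(Z_k-\theta-r)/\beta$. Since $r\le\beta/2$,
$$\sum_k\mathbb E(y_k+y_k^2)\le N\Big(-\frac r\beta+\frac{r^2+v}{\beta^2}\Big)\le N\Big(-\frac r{2\beta}+\frac v{\beta^2}\Big)=-3L.$$
Let $\xi_k=\psi(y_k)-\mathbb E(y_k+y_k^2)$. The inequalities $e^{\psi(y)}\le1+y+y^2$ and $1+x\le e^x$ give $\mathbb Ee^{\xi_k}\le1$. Thus (A1) applies with $q=2$.

Because $\beta\ge\alpha$, we have $\psi\{1+(x-\beta)/\alpha\}\le\psi(x/\beta)$ for every $x$: compare the arguments if $x\le\beta$, and otherwise the right side is one. Also, $\psi$ is nondecreasing and 1-Lipschitz. Hence $\hat\theta\ge\theta+r+\beta-\alpha$ implies
$$0=\sum_k\psi\Big(\frac{Z_k+p_k-\hat\theta}{\alpha}\Big)\le\sum_k\psi\Big(y_k+\frac{p_k}\beta\Big)\le\sum_k\psi(y_k)+L.$$
This forces $\sum\xi_k\ge2L$, an event of probability at most $\delta$. Changing signs gives the lower tail.

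Finally, $r+\beta-\alpha$ equals $2v/\beta+6\alpha L/N$ if $\beta=\alpha$. Otherwise it is at most $3\beta/2\le14v/\beta$. ∎

The second lemma is a standard Gaussian integration; compare Wainwright (2019, Theorem 2.6).

**Lemma A.2:** *Let $a$ be an increment of $\tilde X$ or $\tilde Y$ over a subinterval of $[s,T]$ of length at most $h/\nu_\gamma$. Then $\mathbb E[e^{a^2/(4h)}\mid\mathcal F_s]\le\sqrt2$.*

**Proof:** The quadratic variation over the interval is at most $h$. The exponential supermartingale therefore gives $\mathbb E[e^{\lambda a}\mid\mathcal F_s]\le e^{\lambda^2h/2}$ for every real $\lambda$. Put $\lambda=g/\sqrt{2h}$ and integrate both sides against the standard normal density in $g$. ∎

### Appendix 2. Proof of Theorem 4.1

**Proof:** Fix $m\in\{J,K\}$, and write $N=N_m$ and $\alpha=\alpha_m$. Decompose
$$Q_k=(a_k+u_k)(b_k+w_k),$$
where $a_k,b_k$ are the latent increments and $u_k,w_k$ are the noise increments. Given $\mathcal F_T$, the $a_k$ and $b_k$ are constants, $Q_k$ has mean $a_kb_k+2\eta$, and $Q_k$ depends only on the noise at indices $k$ and $k+m$.

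Divide the indices into two families according to the parity of $\lfloor k/m\rfloor$. Within a family, the pairs $\{k,k+m\}$ are disjoint. Hence the $Q_k$ in each family are conditionally independent.

*The latent increments.* Let $h_k=\nu_\gamma(\tau_{1,k+m}-\tau_{1,k})$ and $h'_k=\nu_\gamma(\tau_{2,k+m}-\tau_{2,k})$, and put
$$S=\sum_k(a_k^2+b_k^2),\qquad H=\sum_k(h_k+h'_k)\le2m\nu_\gamma T.$$
The ratio $S/(4H)$ is a convex combination of the variables $a_k^2/(4h_k)$ and $b_k^2/(4h'_k)$. By Lemma A.2, $\mathbb Ee^{S/(4H)}\le\sqrt2$. Therefore $S\le8HL\le CmL$, except with probability $\sqrt2\,\delta^2\le\delta$.

*The noise.* Condition on $\mathcal F_T$, and suppose that this bound on $S$ holds. Write $Q_k/m=Z_k+p_k$, where
$$Z_k=(a_kw_k+b_ku_k+u_kw_k)/m,\qquad p_k=a_kb_k/m.$$
Each $Z_k$ has mean $2\eta/m$. Their average second moment is at most $C(1+S/N)\le C$, and $\sum|p_k|\le S/(2m)\le CL$. Lemma A.1 thus applies with $v$ a sufficiently large constant. With probability at least $1-3\delta$,
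$$\Big|\hat\Gamma_m-\frac{2\eta}m\Big|\le C\Big(\frac1{1+\alpha}+\frac{\alpha L}n\Big).\tag{A2}$$

*Part (a).* The condition $V_m=O(m)$ gives $\alpha^2\le Cn/L$. Both terms in (A2) are then at most $C/\alpha$, and so is $|\Gamma_m-2\eta/m|=|I|/N\le C/n$. Since $R_m\ge\nu_\gamma^2/\alpha$, part (a) follows.

*Part (b).* The conditions give $\alpha_K\le C$ and $\alpha_J\le CKn/L$. By (A2), with probability at least $1-6\delta$, we have $|\hat\Gamma_K|\le C$ and $|\hat\Gamma_J|\le CK$. Since $\bar n_K/\bar n_J\le J/K$ and $|I|\le\nu_\gamma T$, it follows that $|\hat I-I|\le C$. Part (b) follows because $R_K\ge\nu_\gamma^2/\alpha_K\ge c$.

*WB's choice of $V_m$.* Formula (2) equals $m^{-2}\sum_k(\mathbb Ea_kb_k+2\eta)$, and $\sum_k\mathbb E|a_kb_k|\le H/2$. For $\eta=0$ this gives $V_m\le\nu_\gamma T/m$, which proves the last assertions of the theorem. ∎

### Appendix 3. Proof of Theorem 5.1

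**Proof:** Keep the notation of Appendix 2, and put $\pi_{-1}=0$. Both $a_k$ and $b_k$ are increments within $[\pi_{k-1},\pi_{k+m}]$. Let
$$h=\nu_\gamma\kappa(m+1)/n,\qquad U_k=(a_k^2+b_k^2)/(8h),\qquad\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{\pi_{k-1}}].$$
Lemma A.2 and convexity give $\mathbb E_ke^{U_k}\le\sqrt2$.

*The noise.* By a union bound, $\max_kU_k\le\log(2N/\delta)$ with probability at least $1-\delta$. The hypotheses give $h\log(2N/\delta)\to0$. On this event, therefore, $|a_k|,|b_k|\le1$ and $\mathbb E[Q_k^2\mid\mathcal F_T]\le C$ for all $k$.

Apply Lemma A.1 conditionally, now with $Z_k=Q_k/m$, $p_k=0$ and $v=C/m^2$. Since $\alpha\asymp\sqrt{n/L}/m$, with probability at least $1-3\delta$,
$$\Big|N\hat\Gamma_m-\frac1m\sum_ka_kb_k-\frac{2N\eta}m\Big|\le C\frac{\sqrt{nL}}m.\tag{A3}$$

*The overlaps.* Let $D_k=(\tau_{1,k},\tau_{1,k+m}]\cap(\tau_{2,k},\tau_{2,k+m}]$ and $c_k=\int_{D_k}\gamma(t)\,dt$. No time lies in more than $m$ of the sets $D_k$. Also, $D_k\supseteq(\pi_k,\pi_{k+m-1}]$. So for $m\le j\le n-m$, each time in $(\pi_{j-1},\pi_j]$ lies in at least $m-1$ of the sets, and in exactly $m$ if sampling is synchronous. The remaining times have total length at most $2\kappa m/n$. Hence
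$$\Big|\frac1m\sum_kc_k-I\Big|\le\nu_\gamma\Big(\frac Tm+\frac{2\kappa m}n\Big),\tag{A4}$$
and the term $T/m$ is absent under synchronous sampling.

*The latent products.* This step is the usual Bernstein argument. Put $z_k=(a_kb_k-c_k)/(4h)$. The Itô isometry gives $\mathbb E_kz_k=0$. Since $|z_k|\le U_k+1/4$, we have $\mathbb E_ke^{|z_k|}\le\sqrt2\,e^{1/4}<2$. For $|\lambda|\le1$, the exponential series then gives
$$\mathbb E_ke^{\lambda z_k}\le1+\lambda^2\,\mathbb E_k(e^{|z_k|}-1)\le e^{\lambda^2}.$$
Within a residue class of $k$ modulo $m+1$, the intervals $[\pi_{k-1},\pi_{k+m}]$ do not overlap. Successive conditioning shows that (A1) applies to $\xi_k=\lambda z_k-\lambda^2$ with $q=m+1$. Take $\lambda=\pm\sqrt{(m+1)L/N}$, which lies in $[-1,1]$ for large $n$. With probability at least $1-2\delta$,
$$\frac1m\Big|\sum_k(a_kb_k-c_k)\Big|\le\frac{8h}m\sqrt{(m+1)NL}\le C\sqrt{\frac{mL}n}.\tag{A5}$$

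*Conclusion.* Since $m=O(n^{2/3})$, the right sides of (A4) and (A5) are at most $C\sqrt{nL}/m$. Adding (A3)–(A5) proves (5).

For (6), put $\rho=\bar n_K/\bar n_J\le J/K$. The noise terms cancel exactly:
$$N_K\Gamma_K-\rho N_J\Gamma_J=(1-\rho)I.$$
Apply (5) at both lags. With probability at least $1-10\delta$,
$$|\hat I^*-I|\le C\Big(\frac{\sqrt{nL}}K+\rho\,\frac{\sqrt{nL}}J+\rho+n^{-1/6}\Big)\le C\frac{\sqrt{nL}}K.$$
This proves (6). ∎
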